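\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathsf T}

\title{Influence Variance and the Optimal Query Complexity\\ of the Non-convex Composition Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of component queries needed to reach $\E\|\nabla f\|^2\le\varepsilon$ for $f(x)=\frac1n\sum_iF_i(\frac1n\sum_jG_j(x))$. A gradient snapshot built from $D$ inner and $D$ outer samples contains $D^2$ pairs. We ask when its mean squared error is of order $D^{-2}$, and what optimization costs when it is. For outer functions with Lipschitz Hessians, this decay holds exactly when the variance $H_*$ of the influence function vanishes. For large $n$ we prove that the optimal query complexity is $\Theta(\sqrt{H_*}\,\varepsilon^{-3/2}+\varepsilon^{-7/6})$. This improves the known $\mathcal O(\varepsilon^{-3/2})$ when $H_*$ is small, even if the components are very noisy. If the outer functions are smooth of order $3+\nu$ with $0\le\nu<1/2$, the exponent $7/6$ becomes $\frac12+\frac2{3+2\nu}$. Order $7/2$ is the threshold at which this term reaches the rate of exact gradient descent, up to logarithms. For every $n$, our upper and lower bounds agree up to a squared logarithm. The lower bounds hold for all randomized algorithms.
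\end{abstract}

\section{Introduction}
We seek an approximate stationary point of
\begin{equation}\label{eq:problem}
f(x)=F(G(x)),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad G=\frac1n\sum_{j=1}^nG_j,
\end{equation}
where $G_j:\R^N\to\R^M$ and $F_i:\R^M\to\R$ are smooth and nothing is assumed convex. Such objectives arise in policy evaluation, risk-averse learning and neighbour embedding \cite{scscsg}. The noise of the components can largely cancel in the composition. For example, take the self-normalized loss
\[
f(x)=\frac{\sum_jw_j(x)L_j(x)}{\sum_jw_j(x)},\qquad G_j=(w_jL_j,\;w_j),\qquad F(a,b)=a/b .
\]
If the losses $L_j$ are close to each other, uneven weights make $G_j$ noisy but hardly affect the ratio. Another example is the pairwise objective $n^{-2}\sum_{i,j}\langle a_i(x),b_j(x)\rangle$. Its entries may vary much more than their row and column averages.

Liu, Liu, Hsieh and Tao \cite{scscsg} proposed the method SC-SCSG for \eqref{eq:problem}. Each epoch draws independent batches $\D_1,\D_2$ of size $D$ and computes the snapshot
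\begin{equation}\label{eq:snapshot}
\nabla\hat f_\D(x)=\partial G_{\D_1}(x)^\T\nabla F_{\D_2}(G_{\D_1}(x)),
\end{equation}
where a subscript denotes a batch average. Their Lemma 2 asserts that a product of two such averages has mean squared error of order $D^{-2}$, as if its $D^2$ pairs were independent. This is false in general. If the first factors all equal $1$ and the second are balanced signs, sampling with replacement gives error $1/D$. The parameter choices in \cite{scscsg} use only the weaker bound $1/D$, but the assertion raises a question:
\begin{quote}
When does the snapshot really obey a $D^{-2}$ law, and what is the optimal query complexity when it does?
\end{quote}

A classical expansion answers the first half. The error is $h(x)/D$ to leading order, where $h(x)$ is the variance of the influence function. Let $H_*$ be a uniform bound on $h$. For the second half, one might expect that $H_*=0$ makes the problem as easy as a deterministic one. One might instead expect no gain, because the cancellation takes place only at the unknown point $G(x)$. The answer lies strictly between these guesses; see Table~\ref{tab}.

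\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & $H_*=0$, any $n$ & any $H_*\le1$, $n\ge1/\varepsilon$\\\hline
SC-SCSG \cite{scscsg} & $\min\{n^{4/5}\varepsilon^{-1},\varepsilon^{-9/5}\}$ & $\varepsilon^{-9/5}$\\\hline
Recursive methods \cite{civr,nested,sarahc} & $\min\{n^{1/2}\varepsilon^{-1},\varepsilon^{-3/2}\}$ & $\varepsilon^{-3/2}$\\\hline
Algorithm~\ref{alg} & $\lambda^2\varepsilon^{-1}+\min\{n^{1/2}\varepsilon^{-5/6},\varepsilon^{-7/6}\}$ & $\sqrt{H_*}\,\varepsilon^{-3/2}+\varepsilon^{-7/6}$\\\hline
Lower bound & $\varepsilon^{-1}+\min\{n^{1/2}\varepsilon^{-5/6},\varepsilon^{-7/6}\}$ & $\sqrt{H_*}\,\varepsilon^{-3/2}+\varepsilon^{-7/6}$\\\hline
\end{tabular}
\caption{Orders of query complexity when the component noise is of order one. Here $\lambda=\mathcal O(\log(2\min\{n,1/\varepsilon\}))$. The last two rows assume Lipschitz outer Hessians and a fourth moment bound, which the first two do not need.}
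\label{tab}
\end{table}

The contributions are as follows.
\begin{itemize}
\item We give a first-order method whose $\varepsilon^{-3/2}$ term depends on the variances only through $H_*$. It corrects the gradient for the error of a tracked inner value, and estimates the corrected gradient on dyadic time scales.
\item We prove a lower bound with the same exponents for all randomized algorithms. In the hard instance, the outer function cancels the noise of the inner Jacobians exactly, but it does so only near the true inner value.
\item We determine how the exponent depends on the outer smoothness from order $3$ upward, and find a threshold at order $7/2$.
\end{itemize}

\subsection{Results}
Let $\mathcal Q$ be the optimal query complexity for outer smoothness of order $3+\nu$, where $0\le\nu\le1/2$. The case $\nu=0$ means Lipschitz Hessians.

\textbf{General $n$.} Up to a factor $\lambda^2$ on the first term only,
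\begin{equation}\label{eq:main}
\mathcal Q\asymp\frac1\varepsilon
+\min\Big\{\frac{\sqrt n}{\varepsilon},\frac{\sqrt{H_*}}{\varepsilon^{3/2}}\Big\}
+\min\Big\{n^{\frac{3+6\nu}{6+8\nu}}\varepsilon^{-\frac12-\frac1{3+4\nu}},\ \varepsilon^{-\frac12-\frac2{3+2\nu}}\Big\}.
\end{equation}
The first two terms are the cost of an ordinary finite sum with gradient variance $H_*$. The third is new.

\textbf{Lipschitz Hessians.} For $\nu=0$, the bounds match up to constants whenever $n\ge\varepsilon^{-1/3}\log^4(1/\varepsilon)$. In particular, the problems that obey the $D^{-2}$ law have complexity $\Theta(\varepsilon^{-7/6})$ when $n\ge\varepsilon^{-2/3}$.

\textbf{Smoothness threshold.} Let $H_*=0$ and $n\ge1/\varepsilon$. The optimal exponent of $1/\varepsilon$ exceeds $1$ for every $\nu<1/2$. At $\nu=1/2$, $\mathcal O(\varepsilon^{-1}\log^2(1/\varepsilon))$ queries suffice.

\subsection{Related work}
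Wang, Fang and Liu \cite{scgd} analysed stochastic compositional gradient descent, and Lian, Wang and Liu \cite{lian} added variance reduction. SC-SCSG \cite{scscsg} uses the subsampled snapshots of SCSG \cite{scsg}. The recursive estimators SARAH and SPIDER \cite{sarah,spider} then led to the bound $\mathcal O(\min\{\sqrt n/\varepsilon,\varepsilon^{-3/2}\})$ \cite{civr,nested,sarahc}. These analyses bound the errors of the inner value, the Jacobian and the outer gradient separately, so they do not benefit from cancellation among them.

The expansion of a plug-in estimator into a linear part and a smaller remainder goes back to von Mises and Hoeffding \cite{mises,hoeffding}, and Lemma~\ref{lem:snapshot} is an instance of it. Chen et al.\ \cite{auc} apply the Hoeffding decomposition to mini-batch gradients in pairwise AUC optimization. Our corrected gradient is a one-step estimator of the kind used in debiased machine learning \cite{dml}. He and Kasiviswanathan \cite{he} use higher outer smoothness to reduce bias in conditional stochastic optimization. The dyadic scales and their batch sizes follow multilevel Monte Carlo \cite{heinrich,giles} and nested variance reduction \cite{snvrg}. The Jacobian correction of the inner value is adapted from Zhang and Xiao \cite{proxlinear}.

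Our lower bound uses the chain method of Carmon et al.\ \cite{carmon}, with cutoffs like those of Arjevani et al.\ \cite{arjevani}. Spreading a hidden direction over the components, behind a bounded radial map, is the idea of Peng, Tang and Jia \cite{peng}. The lower bounds for the first two terms of \eqref{eq:main} are essentially due to these three papers. We include them because they follow from the same construction as the third.

Section~\ref{sec:pre} states the assumptions. Section~\ref{sec:alg} presents the method and its error bounds. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:conc} concludes. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
Vectors have the Euclidean norm, and matrices and higher derivatives have the operator norm. We write $\|X\|_p=(\E\|X\|^p)^{1/p}$, $J_j=\partial G_j$ and $J=\partial G$. For a family $(X_j)_{j\in[n]}$, its mean is $X$, its centred version is $\tilde X_j=X_j-X$, and its average over a batch $\mathcal A$ is $X_{\mathcal A}$. Batches consist of independent uniform indices unless stated otherwise. Constants $C,c>0$ depend at most on $\nu$.

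\begin{definition}
The \emph{influence functions} of the outer and inner components are
\begin{align*}
\alpha_i(x)&=J(x)^\T\nabla\tilde F_i(G(x)),\\
\beta_j(x)&=\tilde J_j(x)^\T\nabla F(G(x))+J(x)^\T\nabla^2F(G(x))\tilde G_j(x)
=\nabla_x\big\langle\nabla F(G(x)),\tilde G_j(x)\big\rangle .
\end{align*}
The \emph{influence variance} is $h(x)=\frac1n\sum_i\|\alpha_i(x)\|^2+\frac1n\sum_j\|\beta_j(x)\|^2$.
\end{definition}

In the ratio example, $\alpha_i=0$ and $\beta_j=\nabla[w_j(L_j-f)/w]$. In the pairwise example, $\alpha_i$ and $\beta_j$ are the gradients of the centred row and column averages.

Fix $\nu\in[0,1/2]$ and $H_*\in[0,1]$.

\begin{assumption}\label{as:G}
Each $J_j$ is $1$-Lipschitz and has norm at most $1$, and $\frac1n\sum_j\|\tilde G_j(x)\|^4\le1$ for all $x$.
\end{assumption}
\begin{assumption}\label{as:F}
Each $F_i$ satisfies $\|\nabla F_i\|\le1$ and $\|\nabla^2F_i\|\le1$, and $\nabla^2F_i$ is $1$-Lipschitz. If $\nu>0$, then also $\|\nabla^3F_i(y)-\nabla^3F_i(y')\|\le\|y-y'\|^\nu$ for all $y,y'$.
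\end{assumption}
\begin{assumption}\label{as:H}
$f(0)-\inf f\le1$, and $h(x)\le H_*$ for all $x$.
\end{assumption}

Under these assumptions $\nabla f$ is $2$-Lipschitz. The constants $1$ are only a normalization. Suppose they are replaced by $B\ge1$, and $H_*$ by $BH_*$. Then
\begin{equation}\label{eq:scale}
G_j\mapsto G_j/B,\qquad F_i\mapsto B^{-5}F_i(B\,\cdot)
\end{equation}
restores the assumptions and multiplies $f$ by $B^{-5}$.

\begin{definition}
A \emph{query} returns $(G_j(x),J_j(x))$ or $(F_i(y),\nabla F_i(y))$ at an index and point chosen by the algorithm. The complexity $\mathcal Q$ is the least query budget with which a randomized algorithm achieves $\E\|\nabla f(\hat x)\|^2\le\varepsilon$ on every instance satisfying Assumptions~\ref{as:G}--\ref{as:H}, in all dimensions.
\end{definition}

Both bounds use the same parameters. For $0<\varepsilon\le1/9$, put $r=\sqrt\varepsilon$ and
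\begin{equation}\label{eq:par}
\begin{gathered}
n_*=\min\{n,H_*/\varepsilon\},\qquad m=\min\{n,\lceil\varepsilon^{-2/(3+2\nu)}\rceil\},\qquad\lambda=\log_2(2m),\\
\delta=(m^{3/2}\varepsilon^2)^{1/(3+4\nu)},\qquad R=m^{1/4}\delta^{1/2},\qquad q=\delta^{1+2\nu}/r .
\end{gathered}
\end{equation}
The third term of \eqref{eq:main} has the order of $q/\varepsilon$. With $\delta_0=\varepsilon^{1/(3+2\nu)}\le\sqrt r$ we have $\delta=\delta_0(m\delta_0^2)^{3/(6+8\nu)}$. Here $m\delta_0^2\le2$ always, and $m\delta_0^2\ge1$ if $m<n$. Also $\delta\ge\varepsilon$. Hence
\begin{gather}
\delta^2\le2r<1,\qquad r\le R\le\sqrt2,\qquad qR=mr,\label{eq:P1}\\
m<n\ \Longrightarrow\ R\ge1,\quad 1/m\le\delta^2,\quad 1/m\le r.\label{eq:P2}
\end{gather}

\section{Corrected SCSG for the composition problem}\label{sec:alg}
Let $y$ be an estimate of $G(x)$. The usual surrogate $J(x)^\T\nabla F(y)$ has an error of first order in $G(x)-y$. We use instead the corrected gradient and its sampled version,
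\begin{align*}
\Phi(x,y)&=J(x)^\T\big[\nabla F(y)+\nabla^2F(y)(G(x)-y)\big],\\
\Phi_\D(x,y)&=J_{\D_1}(x)^\T\big[\nabla F_{\D_2}(y)+\nabla^2F_{\D_2}(y)(G_{\D_1}(x)-y)\big].
\end{align*}
As in \eqref{eq:snapshot}, the value and the Jacobian use the same batch, so that their errors can cancel. Taylor's theorem gives
\begin{equation}\label{eq:bias}
\|\Phi(x,y)-\nabla f(x)\|\le\tfrac12\|G(x)-y\|^2 .
\end{equation}
The Hessian-vector product will be replaced by a difference of two gradients in Section~\ref{sec:upper}.

Algorithm~\ref{alg} takes steps of length $r$, travels a distance of order $R$ per epoch, and tracks $G$ to precision $\delta$. Informally, for $\nu=H_*=0$ and large $n$, tracking costs $\delta^{-2}$ queries per unit distance. The corrected gradient then has noise of size $\delta$, and controlling this noise costs $\delta/\varepsilon$ per unit distance. Balancing the two over a path of length $\varepsilon^{-1/2}$ gives $\varepsilon^{-7/6}$.

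Let $K$ be the power of two in $[R/r,2R/r)$, and set
\[
S=\lceil1/(\varepsilon K)\rceil,\qquad A=\lceil q\rceil,\qquad D=\max\{m,\lceil n_*\rceil\},\qquad b=\lambda^2+\sqrt{n_*}+q .
\]
For each level $\ell\ge0$ with $2^\ell<K$, let $\rho_\ell=2^\ell r$ and
\begin{equation}\label{eq:levels}
c_\ell=1+\min\{2^\ell,n_*2^{-\ell}\}+q\min\{\rho_\ell/\delta,(\delta/\rho_\ell)^{1-2\nu}\},\qquad
D_\ell=\min\big\{n,\lceil2^\ell\sqrt{bc_\ell}\,\rceil\big\}.
\end{equation}
Whenever $D$ or $D_\ell$ equals $n$, the algorithm takes $\D_1=\D_2=[n]$. In particular, if $m=n$, then $J(x_0)$ is known exactly at the start of each epoch.

\begin{algorithm}[t]
\caption{Corrected SCSG}\label{alg}
\begin{algorithmic}
\Require $\tilde x_0=0$ and the parameters above
\For{$s=0,\dots,S-1$}
\State Set $x_0=\tilde x_s$ and draw $\D_1,\D_2$ of size $D$
\State $y_0=G_{\D_1}(x_0)$, \ $v_0=\nabla\hat f_\D(x_0)$ \Comment{$2D$ queries}
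\For{$k=1,\dots,K$}
\State $x_k=x_{k-1}-r\,v_{k-1}/\|v_{k-1}\|$ \Comment{no move if $v_{k-1}=0$}
\If{$k<K$}
\State Draw $\mathcal A$ of size $A$ \Comment{$3A$ queries}
\State $y_k=y_{k-1}+G_{\mathcal A}(x_k)-G_{\mathcal A}(x_{k-1})-\mathbb I(m=n)\,\tilde J_{\mathcal A}(x_0)(x_k-x_{k-1})$
\State Let $2^\ell$ be the largest power of two dividing $k$, and let $k'=k-2^\ell$
\State Draw fresh $\D_1,\D_2$ of size $D_\ell$ \Comment{$6D_\ell$ queries}
\State $v_k=v_{k'}+\Phi_\D(x_k,y_k)-\Phi_\D(x_{k'},y_{k'})$
\EndIf
\EndFor
\State $\tilde x_{s+1}=x_K$
\EndFor
\State Let $\bar v$ be the average of $\|v_k\|$ over all $SK$ pairs $(s,k)$ with $0\le k<K$
\State \textbf{Output:} $\hat x=x_k$ for a pair $(s,k)$ chosen uniformly among those with $\|v_k\|\le2\bar v$
\end{algorithmic}
\end{algorithm}

\subsection{Technical tool}
For martingale differences $d_k$ in a Hilbert space, Burkholder's inequality \cite{burkholder} states that $\|\sum_kd_k\|_4\le3\|(\sum_k\|d_k\|^2)^{1/2}\|_4$. With Minkowski's inequality this gives
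\begin{equation}\label{eq:burk}
\Big\|\sum_kd_k\Big\|_4^2\le9\sum_k\|d_k\|_4^2 .
\end{equation}
The $D^{-2}$ law for a product is valid when both factors are centred. They may even share their samples.

\begin{lemma}\label{lem:prod}
Let $(P_a,\xi_a)$, $a\in[D]$, be i.i.d.\ pairs of a matrix and a vector. Suppose $\E P_a=0$, $\E\xi_a=0$, $\|P_a\|\le p$ and $\|\xi_a\|_2\le\sigma$. Then
\[
\E\Big\|\Big(\frac1D\sum_aP_a\Big)\Big(\frac1D\sum_a\xi_a\Big)\Big\|^2\le\frac{3p^2\sigma^2}{D^2}.
\]
\end{lemma}

\subsection{Bounds for the estimated inner function and gradient}
Assumptions~\ref{as:G}--\ref{as:H} are in force throughout. The next two lemmas concern independent batches of an arbitrary size $D\ge1$.

\begin{lemma}\label{lem:snapshot}
For every $x$,
\[
\Big|\,\|\nabla\hat f_\D(x)-\nabla f(x)\|_2-\sqrt{h(x)/D}\,\Big|\le C/D .
\]
Thus the mean squared error is $\mathcal O(D^{-2})$ for all $x$ and $D$ if and only if $h\equiv0$.
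\end{lemma}

\begin{lemma}\label{lem:incr}
There is a decomposition $\Phi_\D-\Phi=\Lambda+\Gamma$ with $\E\Lambda=0$ and the following property. Let $\|x-x'\|\le\rho$ and $\|y-y'\|\le\rho$. Put $e=G(x)-y$, $e'=G(x')-y'$ and $w=\|e\|+\|e'\|$. If $\Delta$ denotes the value at $(x,y)$ minus the value at $(x',y')$, then
\begin{align*}
\E\|\Delta\Lambda\|^2&\le\frac CD\Big(\min\{\rho^2,H_*\}+\|e-e'\|^2+\min\{w\rho^\nu,w^\nu\rho\}^2+(w+w^2)^2\rho^2\Big),\\
\E\|\Delta\Gamma\|^2&\le C(1+w)^2\rho^2/D^2 .
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:track}
In each epoch of Algorithm~\ref{alg}, the errors $e_k=G(x_k)-y_k$ satisfy $\|e_k\|_4\le C\delta$ and $\|e_k-e_{k'}\|_2^2\le C|k-k'|r^2$. Moreover $\|y_k-y_{k-1}\|\le3r$.
\end{lemma}

\begin{lemma}\label{lem:grad}
In each epoch of Algorithm~\ref{alg}, $\|v_k-\nabla f(x_k)\|_2\le Cr$ for $0\le k<K$.
\end{lemma}

\section{Upper bound for the non-convex composition problem}\label{sec:upper}
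\subsection{Convergence analysis}
Normalized steps control the average gradient norm. The output rule turns this into a bound on the squared norm.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:G}--\ref{as:H}, the output of Algorithm~\ref{alg} satisfies $\E\|\nabla f(\hat x)\|^2\le C\varepsilon$. This remains true if every product $\nabla^2F_{\D_2}(y)u$ is replaced by
\begin{equation}\label{eq:fd}
\frac{\nabla F_{\D_2}(y+\tau u)-\nabla F_{\D_2}(y)}{\tau},\qquad\tau=\frac r{K(1+\|u\|^2)} .
\end{equation}
\end{theorem}

\subsection{Query complexity analysis}
Let $\mathcal L=\{\ell\ge0:2^\ell<\min\{n,K\}\}$. This set contains every level with $D_\ell<n$.

\begin{lemma}\label{lem:sum}
$|\mathcal L|\le2\lambda$ and $\sum_{\ell\in\mathcal L}\sqrt{c_\ell}\le C\sqrt b$.
\end{lemma}

\begin{corollary}\label{cor:upper}
$\mathcal Q\le C(\lambda^2+\sqrt{n_*}+q)/\varepsilon$.
\end{corollary}
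\begin{proof}
Level $\ell$ occurs $K/2^{\ell+1}$ times per epoch. With \eqref{eq:fd}, the average number of queries per step is therefore at most
\[
\frac{2D}K+3A+6\sum_{\ell\in\mathcal L}\sqrt{bc_\ell}+3\sum_{2^\ell\ge n}\frac n{2^\ell}\le\frac{2D}K+Cb .
\]
By \eqref{eq:P1}, $m/K\le q$. If $D>m$, then $m<n$, so $K\ge1/r\ge\sqrt{n_*}$ and $D/K\le1+\sqrt{n_*}$. Hence $D/K\le b$ in both cases. There are $SK\le C/\varepsilon$ steps. Finally, running the method with $\varepsilon/C$ in place of $\varepsilon$ changes $b/\varepsilon$ by a constant factor.
\end{proof}

\section{Lower bound for the non-convex composition problem}\label{sec:lower}
The hard objective is a chain of hidden directions, grouped into stages. An inner query reveals only a small share of the next direction. The outer function contains the missing shares, which is what makes $h$ vanish. However, it reveals them only near the true inner value. That value is a hidden vector, the \emph{key}, and it changes from stage to stage. We choose the parameters so that finding the key costs about as much as crossing the stage without it.

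\subsection{The hard instances}
This section keeps the parameters \eqref{eq:par} and defines all other symbols afresh. Let $k\le n$, $L$, $S$ and $d$ be positive integers.

\textbf{Secrets.} For each $p\le n$, fix a partition of $[n]$ into $p$ classes whose sizes $n_a$ differ by at most one. Let $\theta_1,\dots,\theta_p$ be independent uniform elements of $[d]$, called \emph{letters}. A \emph{$p$-secret} and its \emph{shares} are the vectors
\[
u=\frac1{\sqrt p}\sum_{a=1}^p\mathbf e_{a,\theta_a},\qquad u^a=\frac n{n_a\sqrt p}\,\mathbf e_{a,\theta_a}\qquad\text{in }\R^{p\times d}.
\]
Here $\|u\|=1$, and the shares are orthogonal with norm at most $2\sqrt p$. If each $j\in[n]$ receives the share of its class, the average over $j$ is $u$. We write $a(j)$ for the class of $j$ when $p=k$, and $c(j)$ when $p=m$.

\textbf{Chain.} Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. On any Euclidean space define
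\[
\pi(\tau)=\int_0^\tau\chi(\theta/4)\,d\theta,\qquad P(z)=\int_0^{\|z\|}\pi(\tau)\,d\tau,\qquad\Pi(z)=\nabla P(z)=\pi(\|z\|)\frac z{\|z\|}.
\]
Then $\|\Pi\|\le4$ and $\|\partial\Pi\|\le1$. Also $\Pi(z)=z$ for $\|z\|\le2$, and $\|\Pi(z)\|\ge2$ otherwise.

The \emph{links} are the pairs $t=(s,i)$ with $1\le s\le S$ and $0\le i\le2L$, in lexicographic order. Link $t$ has a block of variables $x_t\in\R^{k\times d}$ and an independent $k$-secret $u_t$. Its length is $l_t=L$ if $i=0$, and $l_t=1$ otherwise. With $\bar x_t=x_t/l_t$, define
\[
\psi_t=\chi(4\|\bar x_t-u_t\|),\qquad
\gamma_{s,i}=\begin{cases}
1,&(s,i)=(1,0),\\
\frac1L\sum_{i'=L+1}^{2L}\psi_{s-1,i'},&s>1,\ i=0,\\
\psi_{s,0}\,\psi_{s,i-1},&i\ge1,
\end{cases}
\]
\[
\phi(x)=\sum_tl_t\Big[P(\bar x_t)-\gamma_t\big(4+\langle u_t,\Pi(\bar x_t)\rangle\big)\Big].
\]
The long link at the start of each stage gives the key room to change smoothly.

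\begin{lemma}\label{lem:chain}
We have $\phi(0)-\inf\phi\le24SL$, $\|\nabla\phi\|\le C\sqrt{SL}$ and $\|\nabla^2\phi\|\le C$. If $\|\bar x_t-u_t\|>1/8$ for some $t$, then $\|\nabla\phi(x)\|\ge1/8$.
\end{lemma}

\textbf{Noise.} Define $V^s(x)\in\R^k$ by
\[
V^s_a(x)=-\frac1{\sqrt k}\sum_{t=(s,i),\ i\ge1}\gamma_t\;\chi\Big(\sum_{t'\ge t}\psi_{t'}\Big)\,\langle u_t^a-u_t,\Pi(x_t)\rangle ,
\]
and let $V=\sum_sV^s$. Note that $\sum_jV_{a(j)}=0$. For a scale $\eta$ with
\begin{equation}\label{eq:eta}
\sqrt k\,r\le\eta\le1,\qquad r\eta L\le1,
\end{equation}
set $S=\lfloor1/(r\eta L)\rfloor$ and
\[
p_j(x)=r\eta\,\big(\phi+\sqrt k\,V_{a(j)}\big)(x/\eta),\qquad f(x)=\frac1n\sum_jp_j(x)=r\eta\,\phi(x/\eta).
\]

\textbf{Instance I} is an ordinary finite sum. Take $L=1$, $k=\max\{1,\lfloor n_*\rfloor\}$, $\eta=\sqrt k\,r$, $G_j=p_j$ and $F_i(w)=w$. Condition \eqref{eq:eta} holds because $H_*\le1$.

\textbf{Instance II} is used when $q\ge4$. Take $\eta=\delta$, $L=\lceil R/\delta\rceil$ and $k=\lfloor m/(2L)\rfloor$. Since $R\ge\delta$, we have $R\le\delta L\le2R$. Since $\delta\ge\delta^{1+2\nu}=qr$, we have $m/(2L)\ge q\delta/(4r)\ge1$. Therefore
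\begin{equation}\label{eq:k}
\frac{q\delta}{8r}\le k\le\frac{q\delta}{2r},\qquad\sqrt k\,r\le\delta^{1+\nu},\qquad r\delta L\le2rR\le1,
\end{equation}
and \eqref{eq:eta} holds. Draw independent $m$-secrets $\kappa_1,\dots,\kappa_S$ as the keys, and put
\[
\hat\psi_s=\chi(2\|\bar x_{s,0}-u_{s,0}\|),\qquad\omega_s=\hat\psi_s\,\chi\Big(\sum_{s'>s}\hat\psi_{s'}\Big),
\]
\[
W(x,y,z)=\sum_{s=1}^S\langle\Pi(z),V^s(x)\rangle\,\chi\big(2\|y_s-\omega_s(x)\kappa_s\|\big),\qquad y_s\in\R^{m\times d},\ z\in\R^k .
\]
With $\bar{\mathbf e}=\frac1n\sum_j\mathbf e_{a(j)}\in\R^k$, the components are
\begin{align*}
G_j(x)&=\Big(x,\ \big(\delta\,\omega_s(x/\delta)\,\kappa_s^{c(j)}\big)_{s\le S},\ \mathbf e_{a(j)}-\bar{\mathbf e},\ p_j(x)\Big),\\
F_i(x,y,z,w)&=w-r\sqrt k\,\delta^2\,W(x/\delta,\,y/\delta,\,z/\delta).
\end{align*}

\begin{lemma}\label{lem:valid}
For every value of the secrets, both instances have $F\circ G=f$. They satisfy Assumptions~\ref{as:G}--\ref{as:H} after the rescaling \eqref{eq:scale} with an absolute constant $B$. In Instance II, $h\equiv0$.
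\end{lemma}

\subsection{Query complexity analysis}
\begin{lemma}\label{lem:hide}
Let $T=SL\lceil k/2\rceil$ and let $d$ be sufficiently large. On either instance, any randomized algorithm with fewer than $T$ queries has $\|\nabla f(\hat x)\|\ge r/8$ with probability at least $3/4$. The probability is over the secrets and the algorithm's randomness.
\end{lemma}

\begin{theorem}\label{thm:main}
There are $c,C,\varepsilon_0>0$, depending only on $\nu\in[0,1/2]$, such that for all $n\ge1$, $H_*\in[0,1]$ and $\varepsilon\le\varepsilon_0$,
\[
c\,\frac{1+\sqrt{n_*}+q}\varepsilon\ \le\ \mathcal Q\ \le\ C\,\frac{\lambda^2+\sqrt{n_*}+q}\varepsilon .
\]
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For the lower bound, $S\ge1/(2r\eta L)$ gives $T\ge k/(4r\eta)$. In Instance I this equals $\sqrt k/(4\varepsilon)\ge c(1+\sqrt{n_*})/\varepsilon$, which also covers $q/\varepsilon$ when $q<4$. In Instance II it is at least $q/(32\varepsilon)$ by \eqref{eq:k}. Use the instance with the larger $T$.

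By Lemmas~\ref{lem:valid} and~\ref{lem:hide} and averaging over the secrets, every algorithm with fewer than $T$ queries has $\E\|\nabla f(\hat x)\|^2\ge\frac34B^{-10}\varepsilon/64$ on some admissible instance. Rescaling $\varepsilon$ by a constant changes the bound only by a constant factor.
\end{proof}

\section{Conclusion}\label{sec:conc}
The snapshot of SC-SCSG obeys a $D^{-2}$ law exactly when its influence function vanishes. Such problems are polynomially easier than general compositions. They remain polynomially harder than deterministic problems until the outer smoothness reaches order $7/2$. Our bounds leave a gap of at most $\lambda^2$ when $\sqrt{n_*}+q<\lambda^2$, and we do not know whether a logarithm is necessary there. We have not treated outer smoothness below order $3$, the convex case, or the dependence on the individual Lipschitz constants.

\appendix
\section{Technical tool}
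\begin{proof}[Proof of Lemma~\ref{lem:prod}]
The left side equals $D^{-4}\sum_{a,b,c,d}\E\langle P_a\xi_b,P_c\xi_d\rangle$. A term vanishes if some index occurs exactly once in it. At most $3D^2$ terms remain, and each is at most $p^2\sigma^2$ by Cauchy--Schwarz.
\end{proof}

For the lower bound, call a smooth map \emph{tame} if it and its derivatives of order at most $4$ are bounded by an absolute constant. By polarization, it suffices to check derivatives along unit-speed lines. Products of boundedly many tame maps are tame. So is the composition of a tame map with an inner map whose derivatives of orders $1$ to $4$ are bounded. The maps $\Pi$ and $z\mapsto\chi(\|z\|)$ are tame uniformly in the dimension.

\begin{lemma}\label{lem:select}
Let $\varphi_t$ be finitely many tame $[0,1]$-valued functions of distinct blocks of variables, and let $Z_t$ be tame maps into a common space. Put $\sigma_t=\varphi_t\,\chi(\sum_{t'>t}\varphi_{t'})$. Then $\sum_t\sigma_tZ_t$ is tame, with a constant independent of the number of terms.
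\end{lemma}
\begin{proof}
Differentiate along a unit direction whose blocks have norms $v_t$. A non-negative function with bounded Hessian satisfies $\|\nabla\varphi_t\|^2\le C\varphi_t$. Hence $|\varphi_t^{(i)}|\le C(\varphi_t+v_t^2)$ for $0\le i\le4$. The tail $\Sigma_t=\sum_{t'>t}\varphi_{t'}$ therefore satisfies $|\Sigma_t^{(i)}|\le C(\Sigma_t+1)$.

If $\Sigma_t>1$, then $\sigma_t$ vanishes near the point. Otherwise the derivatives of $\chi(\Sigma_t)$ are bounded, so $|\sigma_t^{(i)}|\le C(\varphi_t+v_t^2)$. The indices with $\Sigma_t\le1$ form a final segment, on which $\sum\varphi_t\le2$. Thus $\sum_t|\sigma_t^{(i)}|\le C$, and the product rule finishes the proof.
\end{proof}

\section{Bound analysis of corrected SCSG}
\begin{proof}[Proof of Lemma~\ref{lem:incr}]
Put $Q_i=\nabla^2F_i(y)$ and $g_i=\nabla F_i(y)+Q_ie$. Then $\Phi=J^\T g$ and
\[
\Phi_\D=(J+\tilde J_{\D_1})^\T\big(g+\tilde g_{\D_2}+Q_{\D_2}\tilde G_{\D_1}\big).
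\]
So $\Phi_\D-\Phi=\Lambda+\Gamma$, where
\begin{align*}
\Lambda&=J^\T\tilde g_{\D_2}+\tilde J_{\D_1}^\T g+J^\T Q\,\tilde G_{\D_1},\\
\Gamma&=\tilde J_{\D_1}^\T\tilde g_{\D_2}+J^\T\tilde Q_{\D_2}\tilde G_{\D_1}+\tilde J_{\D_1}^\T Q_{\D_2}\tilde G_{\D_1}.
\end{align*}
Clearly $\E\Lambda=0$.

\emph{The term $\Gamma$.} The matrices $J_j$ and $Q_i$ have norm at most $1$ and increments at most $\rho$. The vectors $\tilde G_j$ have root mean square at most $1$ and increments at most $2\rho$. Since $\|e-e'\|\le2\rho$, we also have $\|g_i\|\le1+w$ and $\|\Delta g_i\|\le(3+w)\rho$. Expand $\Delta\Gamma$ by changing one factor at a time. Each resulting term contains two centred batch averages and one increment. Apply Lemma~\ref{lem:prod}, pairing the draws of $\D_1$ and $\D_2$ for the first two summands and conditioning on $\D_2$ for the third. This gives $\|\Delta\Gamma\|_2\le C(1+w)\rho/D$. The same argument without increments gives
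\begin{equation}\label{eq:gamma}
\|\Gamma\|_2\le C(1+\|e\|)/D .
\end{equation}

\emph{The term $\Lambda$.} Let $E=\nabla^2F(y)-\nabla^2F(y+e)$ and
\[
\varrho_i=g_i-\nabla F_i(G(x))=\int_0^1\big[\nabla^2F_i(y)-\nabla^2F_i(y+\theta e)\big]e\,d\theta .
\]
Then $\|E\|\le w$, $\|\varrho_i\|\le w^2/2$ and $\|\Delta\varrho_i\|\le3w\rho$. Moreover
\begin{equation}\label{eq:lambda}
\Lambda=\alpha_{\D_2}+\beta_{\D_1}+J^\T\tilde\varrho_{\D_2}+\tilde J_{\D_1}^\T\varrho+J^\T E\,\tilde G_{\D_1}.
\end{equation}
Each of these five terms is an average of $D$ independent centred vectors. It therefore suffices to bound the root mean square increment of a single sample.

For $\alpha_i$ and $\beta_j$, this increment is at most $C\rho$ by the product rule, and at most $2\sqrt{H_*}$ by Assumption~\ref{as:H}. For the other three terms it is at most $C(w+w^2)\rho+\|\Delta E\|$. Finally,
\[
\|\Delta E\|\le\|e-e'\|+\big\|\nabla^2F(y)-\nabla^2F(y+e)-\nabla^2F(y')+\nabla^2F(y'+e)\big\|.
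\]
If $\nu=0$, the last norm is at most $2\min\{w,\rho\}$ by Lipschitz continuity. If $\nu>0$, integrating $\nabla^3F$ along $e$ bounds it by $w\rho^\nu$, and integrating along $y-y'$ bounds it by $w^\nu\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:snapshot}]
Take $y=G(x)$, so that $e=0$ and $\Phi=\nabla f(x)$. By \eqref{eq:lambda}, $\Lambda=\alpha_{\D_2}+\beta_{\D_1}$, and hence $\E\|\Lambda\|^2=h(x)/D$. By \eqref{eq:gamma}, $\|\Gamma\|_2\le C/D$. Taylor's theorem and \eqref{eq:burk} give $\|\nabla\hat f_\D-\Phi_\D\|_2\le\frac12\|\tilde G_{\D_1}\|_4^2\le9/(2D)$. The triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
The bound on $y_k-y_{k-1}$ follows from $\|J_j\|\le1$. Put
\[
\zeta_j=G_j(x_k)-G_j(x_{k-1})-\mathbb I(m=n)J_j(x_0)(x_k-x_{k-1}).
\]
Then $e_k-e_{k-1}=-\tilde\zeta_{\mathcal A}$ is a martingale difference. If $m=n$, then $\|\zeta_j\|\le Kr\cdot r\le2Rr$, because $J_j$ is $1$-Lipschitz. If $m<n$, then $\|\zeta_j\|\le r\le Rr$ by \eqref{eq:P2}. So \eqref{eq:burk} gives $\|e_k-e_{k-1}\|_4^2\le CR^2r^2/A$. A second application gives
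\[
\|e_k-e_{k'}\|_4^2\le C|k-k'|R^2r^2/A .
\]
The right side is at most $C|k-k'|r^2$. It is also at most $CR^3r/q=CR^4/m=C\delta^2$. Finally, $e_0=0$ if $D=n$. Otherwise $m<n$, and $\|e_0\|_4^2\le9/D\le9\delta^2$ by \eqref{eq:burk} and \eqref{eq:P2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $\ell\in\mathcal L$. If $m=n$, then $2^\ell<m$. If $m<n$, then $2^\ell\le K/2<R/r\le2m$. Thus $|\mathcal L|\le\lambda+1\le2\lambda$.

Now sum the square roots of the three parts of $c_\ell$ separately. The first gives $|\mathcal L|$. The second decays geometrically on both sides of $2^\ell=\sqrt{n_*}$ and gives at most $Cn_*^{1/4}$. If $\nu<1/2$, the third decays geometrically on both sides of $\rho_\ell=\delta$ and gives at most $C\sqrt q$. If $\nu=1/2$, then $q=\delta^2/r\le2$, and the third gives at most $C\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Follow the recursion $k\mapsto k'$ down to $0$. This path has one update for each nonzero binary digit of $k$, so its levels are distinct. We get
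\begin{align*}
v_k-\nabla f(x_k)={}&\big[v_0-\nabla f(x_0)\big]+\big[\Phi(x_k,y_k)-\nabla f(x_k)\big]-\big[\Phi(x_0,y_0)-\nabla f(x_0)\big]\\
&+\sum_\ell(\Delta\Lambda_\ell+\Delta\Gamma_\ell),
\end{align*}
where the sum is over the levels on the path with $D_\ell<n$.

The first bracket is zero if $D=n$. Otherwise $D\ge H_*/r^2$ and $D\ge m\ge1/r$, so its $L^2$ norm is at most $Cr$ by Lemma~\ref{lem:snapshot}. The next two brackets have $L^2$ norm at most $C\delta^2\le Cr$, by \eqref{eq:bias}, Lemma~\ref{lem:track} and \eqref{eq:P1}.

Consider a level with $D_\ell<n$. Apply Lemma~\ref{lem:incr} conditionally on the two points, with $\rho=3\rho_\ell$. Lemma~\ref{lem:track} gives $\|w\|_4\le C\delta$ and $\E\|e-e'\|^2\le C2^\ell r^2$. Since $\delta,\rho_\ell\le\sqrt2$, taking expectations yields
\[
\|\Delta\Lambda_\ell\|_2^2\le\frac C{D_\ell}\Big(2^\ell r^2+\min\{\rho_\ell^2,H_*\}+\min\{\delta\rho_\ell^\nu,\delta^\nu\rho_\ell\}^2\Big),\qquad
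\|\Delta\Gamma_\ell\|_2\le\frac{C\rho_\ell}{D_\ell}.
\]

We claim that the bracket is at most $2^\ell r^2c_\ell$. Since $\delta^{1+2\nu}=qr$, its third term equals $2^\ell r^2$ times the third part of $c_\ell$. If $n_*=H_*/r^2$, the same holds for the second term. If instead $n_*=n$, it is enough to check that $2^\ell\le\sqrt n$. Otherwise $c_\ell\ge n2^{-\ell}$ and $b\ge\sqrt n$ would give $2^\ell\sqrt{bc_\ell}\ge n$, contrary to $D_\ell<n$. This proves the claim.

By \eqref{eq:levels}, it follows that
\[
\|\Delta\Lambda_\ell\|_2^2\le Cr^2\sqrt{c_\ell/b},\qquad\|\Delta\Gamma_\ell\|_2\le Cr/\lambda .
\]
The terms $\Delta\Lambda_\ell$ use fresh batches and are conditionally centred, so they are orthogonal in $L^2$. By Lemma~\ref{lem:sum}, both sums have $L^2$ norm at most $Cr$.
\end{proof}

\section{Proof of the upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d_k=v_k-\nabla f(x_k)$, and let $\bar d^{\,2}$ be the average of $\|d_k\|^2$ over all $SK$ steps. Lemma~\ref{lem:grad} gives $\E\bar d^{\,2}\le Cr^2$. Since $\nabla f$ is $2$-Lipschitz,
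\[
f(x_{k+1})\le f(x_k)-r\|v_k\|+r\|d_k\|+r^2 .
\]
Summing over all steps and using $SK\ge r^{-2}$ gives $\bar v\le2r+\bar d$. By Markov's inequality, at least half of the steps satisfy $\|v_k\|\le2\bar v$. Averaging over the output choice therefore gives
\[
\E\|\nabla f(\hat x)\|^2\le\E\big[2(2\bar v)^2+4\bar d^{\,2}\big]\le Cr^2 .
\]

The replacement \eqref{eq:fd} changes each evaluation of $\Phi_\D$ by at most $\tau\|u\|^2/2\le r/(2K)$. It thus adds a term of norm at most $r$ to the decomposition in the proof of Lemma~\ref{lem:grad}. The other estimates hold for any adapted steps of length at most $r$, so they are unaffected.
\end{proof}

\section{Proof of the lower bound}
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We have $P\ge0=P(0)$, $\gamma_t\in[0,1]$, $4+\langle u_t,\Pi\rangle\in[0,8]$ and $\sum_tl_t=3SL$. This gives the first bound.

Write the summand of each link $(s,0)$ as a sum of $L$ terms. Then $\phi$ is a sum of terms that each depend on at most three of the $\bar x_t$, with bounded first and second derivatives. Each $\bar x_t$ occurs in at most $Cl_t$ terms. Hence $\|\nabla_{x_t}\phi\|\le C$, which gives the gradient bound. The second derivative along a direction $v$ is at most $C\sum_tl_t\|v_t\|^2/l_t^2\le C\|v\|^2$ in absolute value.

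For the last claim, let $t$ be the first link with $\|\bar x_t-u_t\|>1/8$. All earlier $\psi_{t'}$ equal $1$, so $\gamma_t=1$. Every later $\gamma_{t'}$ is non-decreasing in $\psi_t$. Therefore
\[
\nabla_{x_t}\phi=\Pi(\bar x_t)-\partial\Pi(\bar x_t)u_t-\mu\nabla_{x_t}\psi_t\qquad\text{for some }\mu\ge0 .
\]
If $\|\bar x_t\|\le2$, this is $\bar x_t-u_t$ times a factor of at least $1$. If $\|\bar x_t\|>2$, then $\nabla\psi_t=0$ and the norm is at least $2-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
\emph{Tameness.} The matrix with rows $(u_t^a-u_t)/\sqrt k$, $a\in[k]$, has norm at most $3$. For $t=(s,i)$ with $i\ge1$, the coefficient in $V^s$ is $\psi_{s,0}\sigma_{t-1}$, where $t-1$ is the preceding link and $\sigma_{t-1}=\psi_{t-1}\chi(\sum_{t'>t-1}\psi_{t'})$. So Lemma~\ref{lem:select} shows that $V$ is tame. Applied to the $\hat\psi_s$, it shows that each $\omega_s$, and each map $(\omega_s\kappa_s^{c(j)}/\sqrt m)_{s\le S}$, is tame as a function of $x/L$. A further application to the $\psi_t$ shows that $W$ is tame.

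\emph{Both instances.} By \eqref{eq:eta}, $r^2SL\le r/\eta\le1$. Lemma~\ref{lem:chain} then gives $f(0)-\inf f\le24$ and
\[
\|\nabla p_j\|\le Cr(\sqrt{SL}+\sqrt k)\le C,\qquad\|\nabla^2p_j\|\le Cr\sqrt k/\eta\le C,\qquad|p_j-f|\le C .
\]
All $F_i$ are equal, so $\alpha_i=0$.

\emph{Instance I.} Here $\beta_j=\nabla p_j-\nabla f$. If $k=1$, then $V=0$ and $h=0$. Otherwise $h\le Ckr^2\le CH_*$.

\emph{Instance II.} For $0\le i\le2$, the $i$th derivative of the key block of $G_j$ has norm at most
\[
C\delta\sqrt m/(\delta L)^i\le CR^{2-i}\le C .
\]
The first block is the identity and does not depend on $j$. The third is constant, with norm at most $2$. This verifies Assumption~\ref{as:G} up to constants.

By \eqref{eq:k}, the $i$th derivative of $F-w$ has norm at most $C\delta^{3+\nu-i}$ for $i\le4$. So the first three derivatives of $F$ are bounded. Over a distance $\rho$, the third derivative changes by at most $C\delta^\nu\min\{1,\rho/\delta\}\le C\rho^\nu$. This verifies Assumption~\ref{as:F} up to constants.

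Finally, $G(x)=(x,(\delta\omega_s(x/\delta)\kappa_s)_s,0,f(x))$. At this point every cutoff involving $y$ equals $1$, and $W$ vanishes whenever $z=0$. Hence $F(G(x))=f(x)$ and
\[
\nabla F(G(x))=\big(0,\ 0,\ -r\sqrt k\,\delta\,V(x/\delta),\ 1\big).
\]
Since $\langle V,\bar{\mathbf e}\rangle=0$, for all $x$ and $j$ we obtain
\[
\langle\nabla F(G(x)),\tilde G_j(x)\rangle=-r\sqrt k\,\delta\,V_{a(j)}(x/\delta)+p_j(x)-f(x)=0 .
\]
Differentiating gives $\beta_j=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We treat Instance II. For Instance I, omit the keys and note that outer queries carry no information. In this proof the variables $x,y,z$ are measured in units of $\eta$. Pad the run with extra queries so that the output is the point of an inner query numbered $T$.

\emph{Disclosure.} Divide the queries into phases of length $\lceil k/2\rceil$, indexed in order by the links $(s,i)$ with $1\le i\le L$. In phase $(s,i)$, call the secrets $u_t$ with $t\ge(s,i)$ and the keys $\kappa_{s'}$ with $s'\ge s$ \emph{hidden}. Disclose all other secrets at the start of the phase. After an inner query with index $j$, also disclose letter $a(j)$ of $u_{s,i}$ and letter $c(j)$ of $\kappa_s$.

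Before any query, fewer than $k/2$ letters of $u_{s,i}$ and at most $Lk\le m/2$ letters of $\kappa_s$ have been disclosed. So at least half of the letters of every hidden secret are undisclosed.

Call a query \emph{lucky} if $\|\bar x_t-u_t\|\le1/2$ for some hidden $u_t$. An outer query is also lucky if $\|y_{s'}-\kappa_{s'}\|\le1/2$ for some hidden key.

\emph{Other queries can be answered from disclosed letters.} Consider a query in phase $(s,i)$ that is not lucky. Near the query point, $\psi_t=0$ for $t\ge(s,i)$, and $\hat\psi_{s'}=0$ for $s'>s$. Since $i\le L$, it follows that $\gamma_t=0$ for all $t>(s,i)$. All the functions $\gamma_t$, $\omega_{s'}$ and $\chi(\sum_{t'\ge t}\psi_{t'})$ are then determined near the point by disclosed secrets.

For an inner query with index $j$, the only term of $\phi+\sqrt kV_{a(j)}$ that can involve a hidden secret belongs to $t=(s,i)$. It equals
\[
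-\gamma_t\big(4+\langle u_t,\Pi(x_t)\rangle+\langle u_t^{a(j)}-u_t,\Pi(x_t)\rangle\big)
=-\gamma_t\big(4+\langle u_t^{a(j)},\Pi(x_t)\rangle\big).
\]
The key block involves only earlier keys and the share $\kappa_s^{c(j)}$. So the two newly disclosed letters suffice to answer the query.

For an outer query, the terms of $W$ from stages after $s$ vanish near the point, and those from stages before $s$ are known. The term of stage $s$ also vanishes near the point, for one of two reasons.
\begin{itemize}
\item If $\|\bar x_{s,0}-u_{s,0}\|>1/4$, then $\psi_{s,0}$, and hence $V^s$, vanishes nearby.
\item Otherwise $\hat\psi_s=1$ and $\omega_s=1$ at the point. Thus $\|y_s-\omega_s\kappa_s\|>1/2$, and by continuity the cutoff involving $y_s$ vanishes nearby.
\end{itemize}

\emph{Lucky queries are rare.} Consider a simulated run in which every query is answered from the disclosed letters by the formulas above. It makes the same queries as the real run, up to and including the first lucky one. In the simulated run, the undisclosed letters are uniform given the history and the next query.

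Fix a point $\xi$ and a $p$-secret $u$ with at least $p/2$ undisclosed letters, and suppose $\|\xi-u\|\le1/2$. Then $\|\xi\|\le3/2$, so at most $36p$ coordinates of $\xi$ have absolute value at least $1/(4\sqrt p)$. Some undisclosed letter must select one of them, since otherwise
\[
\|\xi-u\|^2\ge\frac p2\cdot\frac9{16p}>\frac14 .
\]
Thus the event $\|\xi-u\|\le1/2$ has probability at most $36p/d$. A union bound over $T$ queries and $S(2L+2)$ secrets shows that, for $d\ge144\max\{k,m\}\,TS(2L+2)$, a lucky query occurs with probability at most $1/4$.

The secret $u_{S,2L}$ is hidden throughout. If no query is lucky, the output satisfies $\|\bar x_{S,2L}-u_{S,2L}\|>1/2$. Lemma~\ref{lem:chain} then gives $\|\nabla f(\hat x)\|\ge r/8$.
\end{proof}

\end{document}
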